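# A fourth-root barrier for synthetic likelihood and other pointwise posteriors in misspecified models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthetic likelihood and its robust variants, approximate Bayesian computation with a preset tolerance, and discrepancy-based Gibbs posteriors all weight a parameter value using only the data and the simulator at that value. We prove lower bounds for all such *pointwise* rules in a Gaussian location experiment with more summaries than parameters. Suppose that, uniformly over bounded sets of misspecified linear models, a pointwise posterior has honest highest density sets and contracts faster than $n^{-1/4}$. Then, along a sequence of smooth curved models with unique pseudo-true values, these sets have coverage tending to zero at every nominal level. No smoothness or invariance of the weights is assumed. If the rate is faster by a power of $n$, coverage is asymptotically at most one half along small perturbations of any given non-convex model. No pointwise rule has both the sandwich Gaussian limit and nominal coverage uniformly over every compact family of regular problems. For two summaries and weights that are unimodal along lines, we obtain the same rate bound without fixing a definition of the pseudo-true value. Tempering with power $n^{-1/2}$ attains the rate $n^{-1/4}$ in linear models and keeps the posterior density at the pseudo-true value from vanishing in any bounded model. A posterior that is not pointwise escapes the bound.

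**Keywords.** Synthetic likelihood. Approximate Bayesian computation. Generalized Bayesian inference. Model misspecification. Likelihood tempering. Lower bounds.

## 1 Introduction

Likelihood-free methods conduct Bayesian inference by comparing observed summary statistics with summaries simulated from the assumed model. Approximate Bayesian computation (ABC) makes the comparison with a kernel, and Bayesian synthetic likelihood (BSL; Wood, 2010; Price et al., 2018) makes it with a fitted Gaussian density. When no parameter value reproduces the observed summaries, the aim is to quantify uncertainty about the value that comes closest, known as the pseudo-true value.

Frazier, Nott and Drovandi (2021) show how poorly BSL can serve this aim. Depending on the degree of misspecification, the posterior may be Gaussian, multimodal or nearly flat, and tempering with a fixed power does not help. They restore calibration by post-processing, provided that the pseudo-true value is unique and regular. They end with the conjecture that more flexible approximations to the likelihood of the summaries, such as that of An et al. (2020), will suffer from the same problems.

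Behind this conjecture lies a general question. Is there any replacement for the likelihood that gives a posterior that is both precise and reliable when the form of the misspecification is unknown? We show that there is not, as long as the replacement assesses each parameter value by its own simulator and reliability is required uniformly.

The negative results known to us concern particular losses. The ordinary posterior has the wrong covariance under misspecification (Kleijn and van der Vaart, 2012; Müller, 2013), and it can be unstable and overconfident, especially when several parameter values fit equally well (Berk, 1966; Yang and Zhu, 2018; Huggins and Miller, 2023). Non-convexity is known to cause difficulties for exponential weighting and to call for small learning rates (Audibert, 2007; Grünwald and van Ommen, 2017). Ray et al. (2026) study posteriors with vanishing learning rates, and Jewson (2026) reviews the area. The scale $n^{-1/4}$ appears in the limit theory of misspecified ABC in Frazier, Robert and Rousseau (2020). None of these results excludes the possibility that a better loss would remove the difficulty.

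We make four contributions. The first is a lower bound over all pointwise rules, proved in a Gaussian location experiment with more summaries than parameters. A rule that is honest and contracts faster than $n^{-1/4}$, uniformly over linear models, has worst-case coverage tending to zero over spherical models (Theorem 1). A quantitative form of the bound shows that no pointwise rule is calibrated uniformly over every compact family of regular problems (Corollary 1). As far as uncertainty quantification is concerned, this establishes the conjecture for all pointwise likelihood approximations at once.

Our second contribution shows that the failure is not special to spheres. If the rate in linear models beats $n^{-1/4}$ by a power of $n$, coverage is asymptotically at most one half along small perturbations of any non-convex model. A companion bound on the volume of credible sets allows the learning rate to be tuned in any way (Theorem 2).

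The third contribution addresses the choice of pseudo-true value. For two summaries and weights that are unimodal along lines, we obtain the bound $n^{-1/4}$ for any target that prefers a nearly correct simulator to a distant one (Theorem 3).

Our final contribution locates the source of the barrier. Vanishing tempering attains the rates in Theorem 1, so that no pointwise rule improves on it (Proposition 1). A posterior that compares parameter values with one another does better (Proposition 2). The barrier is therefore due to the form of the update, and not to a lack of information in the data.

### Running example: moving average model of order one

Following Frazier, Nott and Drovandi (2021), fit the model $y_t=e_t+\theta e_{t-1}$, with standard normal errors and a uniform prior on $[-1,1]$. The summaries $S_n=(S_{n,0},S_{n,1})^\top$ are the sample autocovariances at lags zero and one, whose limit under the model is $b(\theta)=(1+\theta^2,\theta)^\top$. Their adjustment starts from a synthetic likelihood with covariance $I/n$. Tempered with power $\lambda$, this is proportional to $\exp\{-n\lambda\|S_n-b(\theta)\|^2/2\}$.

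Suppose the data are Gaussian white noise with variance 2. The limiting squared distance is $\theta^4-\theta^2+1$, which has minima at $\pm2^{-1/2}$. The log posterior odds of $\theta$ against $-\theta$ equal $2n\lambda\theta S_{n,1}$. This has a random sign and is of order $\lambda\sqrt n$, so one mode is discarded at random unless $\lambda=O(n^{-1/2})$. A true autocovariance of size $o(n^{-1/2})$ makes the pseudo-true value unique without changing this behavior. With $\lambda\asymp n^{-1/2}$ both modes survive, but each has width $n^{-1/4}$. Our results show that this trade-off is not a property of the quadratic loss.

Section 2 defines pointwise rules and the experiment in which we study them. Section 3 states the lower bounds, Section 4 shows how to attain and to escape them, and Section 5 concludes. Proofs are in the appendices.

## 2 Pointwise posteriors and model misspecification

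Let $y=(y_1,\dots,y_n)$ be the data. The parameter space $\Theta$ is the closed unit ball of $\mathbb R^p$, and $|A|$ denotes the Lebesgue measure of a set $A$. The prior density $\pi$ is continuous and positive on $\Theta$, and $C_\pi=\max\pi/\min\pi$.

A *pointwise rule* is a sequence of positive functions $w_n(y,P)$ of the data and of a candidate distribution $P$ for the data. Applied to a model whose simulator at $\theta$ has law $P_\theta^{(n)}$, it gives the posterior

$$
\pi(\theta\mid y)\propto\pi(\theta)\,w_n(y,P^{(n)}_\theta).
$$

The same functions are used whatever the model. We require only that they are jointly measurable and that the normalizing constants are finite.

The class contains ordinary and tempered Bayesian updating, and every Gibbs posterior whose loss depends on $\theta$ only through $P_\theta^{(n)}$. It also contains every pseudo-marginal target whose weight is the expectation of a fixed function of $y$ and of $m$ datasets simulated at $\theta$, provided this expectation is positive. This covers BSL for any sequence $m=m_n$, semiparametric BSL, ABC with a preset tolerance, and the robust BSL of Frazier and Drovandi (2021) once its adjustment parameters are integrated out.

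For a pointwise rule, the posterior in a submodel is obtained by conditioning the posterior in the full model. This is one of the axioms of Bissiri et al. (2016). We do not impose their sequential coherence axiom, so $\log w_n$ need not be additive over observations. Post-processed posteriors, bagged posteriors, posteriors built from derivatives in $\theta$, and surrogates trained across parameter values are not pointwise.

### 2.1 Model misspecification

We work in a setting that is as favorable to synthetic likelihood as possible. Fix $d>p\ge1$. For $x\in\mathbb R^d$, let $P_x^{(n)}$ be the law of $n$ independent $N(x,I_d)$ observations, and let $S_n$ be the sample mean. The summaries are then sufficient and exactly Gaussian, with known covariance. In total variation distance,

$$
\|P^{(n)}_x-P^{(n)}_{x'}\|_{\rm TV}\le \sqrt n\,\|x-x'\|/2. \tag{1}
$$

We write $w_n(y,x)$ for $w_n(y,P_x^{(n)})$.

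A *model* is an injective Lipschitz map $b:\Theta\to\mathbb R^d$, whose simulator at $\theta$ is $P^{(n)}_{b(\theta)}$. The data are drawn from $P_\mu^{(n)}$, and the model is misspecified when $\mu\notin b(\Theta)$. We call $(b,\mu)$ a *problem*. Its pseudo-true value $\theta_\bullet$ minimizes $\|b(\theta)-\mu\|$, and is unique in all problems in which we assess coverage. In this experiment the Kullback–Leibler, Hellinger, total variation and Wasserstein projections all equal $\theta_\bullet$, as do the targets of exact BSL and of Euclidean ABC.

A problem has *separation* $\gamma>0$ if

$$
\|b(\theta)-\mu\|^2-\|b(\theta_\bullet)-\mu\|^2\ge\gamma\|b(\theta)-b(\theta_\bullet)\|^2\qquad(\theta\in\Theta). \tag{2}
$$

This is the Bernstein condition of learning theory (Bartlett and Mendelson, 2006). It holds with $\gamma=1$ whenever $b(\Theta)$ is convex.

We use two classes of problems. The *linear problems* $\mathcal L(K)$ are

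$$
b(\theta)=\mu+a+G\theta,\qquad G^\top G=I_p,\quad G^\top a=0,\quad \|\mu\|\le K,\quad\|a\|\le K.
$$

They have $\theta_\bullet=0$ and satisfy (2) with equality for $\gamma=1$.

For the second class, define the unit vector $u(\theta)=(1,\theta^\top,0,\dots,0)^\top/(1+\|\theta\|^2)^{1/2}$. For $0<\gamma<1$, the *spherical problems* $\mathcal S(\gamma)$ are

$$
b(\theta)=c+\rho\,O\,u(\theta),\qquad \mu=c+\gamma\rho\,O\,u(\theta_\bullet),
$$

where $\|c\|\le1$, $1\le\rho\le2$, $O$ is orthogonal and $\|\theta_\bullet\|\le1/2$. These models are analytic, with uniformly bounded curvature and uniformly nonsingular Jacobians. Expanding the squares shows that (2) holds with equality. The pseudo-true value is therefore unique and interior, with a positive-definite Hessian. Small values of $\gamma$ correspond to the nearly flat criterion observed by Frazier, Nott and Drovandi (2021).

### 2.2 Reliability of a posterior

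Let $R(\theta)=\Pi\{\theta':\pi(\theta'\mid y)\le\pi(\theta\mid y)\mid y\}$. The highest posterior density set of level $1-\alpha$ is $C_{1-\alpha}=\{\theta:R(\theta)\ge\alpha\}$.

Consider a sequence of problems, one for each $n$, with probabilities computed under $P_\mu^{(n)}$. We say that the posterior

- *contracts at rate $\epsilon_n$* if for each $\eta>0$ there is an $M$ such that $\limsup_n P\{\Pi(\|\theta-\theta_\bullet\|>M\epsilon_n\mid y)>\eta\}\le\eta$;
- is *honest* if for each $\eta>0$ there is an $\alpha>0$ such that $\liminf_nP(\theta_\bullet\in C_{1-\alpha})\ge1-\eta$;
- *resolves $\theta_\bullet$ at rate $\epsilon_n$* if $1/\pi(\theta_\bullet\mid y)=O_P(\epsilon_n^p)$.

A property holds *uniformly over a class* if it holds along every sequence of problems from that class. Honesty is much weaker than calibration, since $\alpha$ may be far smaller than $\eta$. Every posterior contracts at rate 1.

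**Lemma 1.** *Along any sequence of problems the following hold.*

*(i) An honest posterior that contracts at rate $\epsilon_n$ resolves $\theta_\bullet$ at rate $\epsilon_n$.*

*(ii) If the posterior contracts at rate $r_n$ and $r_n^p\pi(\theta_\bullet\mid y)\to0$ in probability, then $P(\theta_\bullet\in C_{1-\alpha})\to0$ for every $\alpha\in(0,1)$.*

## 3 Asymptotic behavior of pointwise posteriors

Our main condition on the rule concerns linear problems only.

**Assumption 1.** For every $K$, the posterior resolves $\theta_\bullet$ at rate $\epsilon_n$ uniformly over $\mathcal L(K)$.

*Remark 1.* By Lemma 1, the assumption holds if the posterior is honest and contracts at rate $\epsilon_n$, uniformly over each $\mathcal L(K)$. The exact synthetic likelihood satisfies it with $\epsilon_n=n^{-1/2}$. The weights need not be continuous, unimodal or invariant, and they may use the whole dataset.

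### 3.1 Asymptotic behavior: single mode

**Theorem 1 (Fourth-root barrier).** *Let $n^{-1/2}\le\gamma_n\to0$ and $r_n=1/(\gamma_n\sqrt n)$. Suppose that a pointwise rule satisfies Assumption 1 with $\epsilon_n=o\{(n\gamma_n)^{-1/2}\}$. Then there is a sequence of problems in $\mathcal S(\gamma_n)$ along which*

$$
r_n^p\,\pi(\theta_\bullet\mid y)\to0\quad\text{in probability}.
$$

*In particular, if Assumption 1 holds with $\epsilon_n=o(n^{-1/4})$, there is a sequence of problems in $\mathcal S(n^{-1/2})$ along which $\pi(\theta_\bullet\mid y)\to0$ in probability and*

$$
P(\theta_\bullet\in C_{1-\alpha})\to0\qquad\text{for every }\alpha\in(0,1).
$$

Here $r_n$ is the order of the sampling error of the least squares estimator in $\mathcal S(\gamma_n)$. The first conclusion says that the posterior misses $\theta_\bullet$ on the scale at which the data locate it. In the second, the posterior density at $\theta_\bullet$ is negligible even relative to the prior density.

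*Remark 2.* The mechanism is geometric. A step of length $\ell$ along a tangent to a sphere centered at $\mu$ increases the distance from $\mu$ by an amount of order $\ell^2$. Precision in linear models forces the weight to drop sharply over most such steps when $\ell\gg\epsilon_n$. The rule must therefore react to differences in fit of order $\epsilon_n^2$. The data determine the difference in fit between well-separated points only to within $n^{-1/2}$, so a reliable rule needs $\epsilon_n^2\gtrsim n^{-1/2}$.

Theorem 1 also has consequences when the separation is fixed. Let $\widehat\theta_n$ minimize $\|S_n-b(\theta)\|$, and let $G$ be the Jacobian of $b$ at $\theta_\bullet$. In linear and spherical problems, the Hessian of $\|b(\theta)-\mu\|^2/2$ at $\theta_\bullet$ is $\gamma G^\top G$, so the sandwich covariance is $\gamma^{-2}(G^\top G)^{-1}$. Call a posterior *calibrated* if both of the following hold:

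- its total variation distance from $N\{\widehat\theta_n,(n\gamma^2G^\top G)^{-1}\}$ tends to zero in probability;
- $P(\theta_\bullet\in C_{1-\alpha})\to1-\alpha$ for every $\alpha\in(0,1)$.

**Corollary 1.** *If a pointwise rule is calibrated uniformly over each $\mathcal L(K)$, then for every sufficiently small fixed $\gamma>0$ it is not calibrated uniformly over $\mathcal S(\gamma)$.*

*Remark 3.* For fixed $\gamma$, the class $\mathcal S(\gamma)$ is a compact family of regular problems. The adjustments of Müller (2013) and Frazier, Nott and Drovandi (2021), and the score-based posterior of Frazier, Kohn, Drovandi and Gunawan (2023), all use information on how the simulator varies with $\theta$. Corollary 1 shows that some such information is necessary.

### 3.2 Asymptotic behavior: multiple modes

Fix a model $b$ and a point $\mu_0$ such that $\|b(\theta)-\mu_0\|$ has distinct minimizers $\theta_1,\dots,\theta_k$, where $k\ge2$. A closed subset of $\mathbb R^d$ is convex if every point has a unique nearest point in it (Motzkin, 1935). Hence such a $\mu_0$ exists for every model with non-convex image. For the curve in the running example one can take $\mu_0=(2,0)^\top$.

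A *perturbation* of $(b,\mu_0)$ is a sequence of problems $(T_n\circ b,\mu_n)$, each with a unique pseudo-true value. Here the $T_n$ are similarity transformations of $\mathbb R^d$ converging to the identity, and $\|\mu_n-T_n\mu_0\|=o(n^{-1/2})$.

We also want to cover learning rates chosen after inspecting the whole model, as in Syring and Martin (2019). Under a uniform prior, every highest density set based on a positive power of $w_n$ is an upper level set of $w_n$. The smallest such set containing $\theta_\bullet$ has volume

$$
V_n=\big|\{\theta\in\Theta:w_n(y,b(\theta))\ge w_n(y,b(\theta_\bullet))\}\big|.
$$

**Assumption 2.** For every $K$, $V_n=O_P(\epsilon_n^p)$ uniformly over $\mathcal L(K)$.

Assumption 1 implies Assumption 2, by Markov's inequality. Assumption 2 also holds if, uniformly over linear problems, some method of tuning gives level sets of volume $O_P(\epsilon_n^p)$ with any prescribed coverage below one.

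**Theorem 2 (Non-convex models).** *Let $b$, $\mu_0$ and $\theta_1,\dots,\theta_k$ be as above, and consider any pointwise rule.*

*(i) Suppose that Assumption 1 holds with $\epsilon_n=n^{-1/4-\kappa}$ for some $\kappa>0$. For every $A>0$ there is a perturbation along which*

$$
\limsup_nP\{\pi(\theta_\bullet\mid y)\ge n^{-A}\}\le1/k .
$$

*Along it, $\limsup_nP(\theta_\bullet\in C_{1-\alpha})\le1/k$ for every $\alpha\in(0,1)$.*

*(ii) Suppose that $b$ is twice continuously differentiable, that $\theta_1,\dots,\theta_k$ are interior, and that Assumption 2 holds with $\epsilon_n=o(n^{-1/4})$. For every positive sequence $h_n=o(n^{-1/4})$ there is a perturbation along which*

$$
\liminf_nP(V_n\ge h_n^p)\ge1-1/k .
$$

*Remark 4.* Along the perturbation in (ii), a level set with asymptotic coverage at least $1-\alpha$ has volume at least $h_n^p$ with asymptotic probability at least $1-1/k-\alpha$. This holds even if an oracle selects the learning rate. In contrast, when the minimizers are finite in number and nondegenerate, Proposition 2 below gives valid sets of volume $O_P(n^{-p/2})$.

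*Remark 5.* The proofs of Theorems 1 and 2 use no property of the family $\{P_x^{(n)}\}$ other than (1), and the constant in (1) is irrelevant. Both theorems hold for any family of simulators indexed by $x\in\mathbb R^d$ that satisfies such a bound, with $\theta_\bullet$ the Euclidean projection.

### 3.3 Other pseudo-true values

A robust method might aim at a different target, such as the closest point in another norm. The next result leaves the target almost entirely free, and allows it to depend on $n$. In exchange, we take $d=2$, $p=1$ and uniform priors, and we assume unimodality along lines. Let $B$ be the closed unit disc and let $x_0=(3,0)^\top$. Fix $n$, $\epsilon>0$, $\alpha\in(0,1/2)$ and $r_0\in(0,1)$.

**Assumption 3.** There is a measurable set $\mathcal G$ of datasets, with $P_\mu^{(n)}(\mathcal G)\ge0.9$ whenever $\|\mu\|\le5$, such that the following hold for $y\in\mathcal G$.

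(i) The function $w_n(y,\cdot)$ is unimodal, that is, quasi-concave, along every line.

(ii) In every model $b(\theta)=a+\theta v$ with $\|a\|\le2$ and $\|v\|=1$, the posterior gives probability at least $1/2$ to some interval of length $\epsilon$.

**Assumption 4.** For each $x\in B$, consider the model with just two simulators, $x$ and $x_0$, whose posterior probabilities are proportional to $w_n(y,x)$ and $w_n(y,x_0)$. For each $\|\mu\|\le5$ there is a target in $\{x,x_0\}$ whose posterior probability is at least $\alpha$ with $P_\mu^{(n)}$-probability at least $0.8$. The target is $x$ when $\|\mu-x\|\le r_0$, and $x_0$ when $\|\mu-x_0\|\le r_0$. Otherwise it is arbitrary.

**Theorem 3 (Arbitrary targets).** *If a pointwise rule satisfies Assumptions 3 and 4, then*

$$
\epsilon\ge\frac{\alpha^2r_0^{1/2}}{26}\,n^{-1/4}.
$$

*Remark 6.* Assumption 3 says nothing about where the posterior concentrates. Assumption 4 asks that one of the two simulators is retained in most replications of the experiment, and that a nearly correct simulator is retained. It is in the spirit of the reproducibility criterion of Huggins and Miller (2023).

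## 4 Attaining and escaping the barrier

In this section $\xi=\sqrt n\|S_n-\mu\|$. Its square has the $\chi^2_d$ distribution, and $q_{1-\alpha}$ denotes the $1-\alpha$ quantile of $\xi$.

### 4.1 Tempering the synthetic likelihood

For $0<\lambda_n\le1$, consider

$$
w_n(y,x)=\exp(-n\lambda_n\|S_n-x\|^2/2). \tag{3}
$$

This is the tempered exact synthetic likelihood. It is also the weight of ABC with a Gaussian kernel of bandwidth $h$, where $\lambda_n=1/(1+nh^2)$. The following result is a standard Bernstein-condition calculation, which we include because it matches Theorem 1.

**Proposition 1.** *Consider the rule (3) and fix $K$.*

*(i) Along any sequence of problems with separation $\gamma_n\ge\lambda_n$ and with $\|b(\theta)-b(\theta_\bullet)\|\ge\|\theta-\theta_\bullet\|/K$ for all $\theta$, the posterior resolves $\theta_\bullet$ at rate $(n\lambda_n\gamma_n)^{-1/2}$.*

*(ii) Let $\lambda_n=n^{-1/2}$. In every problem in which $b(\Theta)$ has diameter at most $K$,*

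$$
\sup_\theta w_n(y,b(\theta))\le e^{K\xi}\,w_n(y,b(\theta_\bullet)).
$$

*Hence $1/\pi(\theta_\bullet\mid y)=O_P(1)$ uniformly over these problems. The set on which the weight is within a factor $e^{Kq_{1-\alpha}}$ of its maximum contains $\theta_\bullet$ with probability at least $1-\alpha$.*

With $\lambda_n=\gamma_n$, the rule satisfies Assumption 1 with $\epsilon_n=(n\gamma_n)^{-1/2}$, and it resolves $\theta_\bullet$ at rate $r_n$ over $\mathcal S(\gamma_n)$. The rate condition in Theorem 1 therefore cannot be weakened from $o(\cdot)$ to $O(\cdot)$. Although a fixed power does not help, a vanishing power achieves the best trade-off between these two rates that is available to any pointwise rule.

### 4.2 Comparing parameter values

Let $\mathcal C(\theta)$ be the set of means $s$ for which $\theta$ minimizes $\|b(\cdot)-s\|$. Maximizing the Gaussian likelihood of the summaries over this set gives

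$$
\widetilde\pi(\theta\mid y)\propto\pi(\theta)\exp\{-D_n(\theta)^2/2\},\qquad D_n(\theta)=\sqrt n\min_{s\in\mathcal C(\theta)}\|S_n-s\|.
$$

This is the profile likelihood of the pseudo-true value, and its level sets are the usual projections of a confidence ball for $\mu$. It is not pointwise, because $\mathcal C(\theta)$ depends on the competitors of $\theta$. Takatsu and Kuchibhotla (2025) use comparisons between parameter values to construct honest confidence sets in much greater generality. We need only the following elementary facts.

**Proposition 2.** *Let $\widetilde C=\{\theta:D_n(\theta)\le q_{1-\alpha}\}$.*

*(i) In every problem, $P(\theta_\bullet\in\widetilde C)\ge1-\alpha$.*

*(ii) Along any sequence of problems with separation $\gamma_n$ and with $\|b(\theta)-b(\theta_\bullet)\|\ge\|\theta-\theta_\bullet\|/K$ for all $\theta$, the posterior $\widetilde\pi$ resolves $\theta_\bullet$ at rate $1/(\gamma_n\sqrt n)$.*

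*(iii) Suppose that $b$ is twice continuously differentiable and that $\|b(\theta)-\mu_0\|^2$ has finitely many minimizers, all interior with positive-definite Hessian. Along every perturbation of $(b,\mu_0)$, the posterior $\widetilde\pi$ resolves $\theta_\bullet$ at rate $n^{-1/2}$, and $|\widetilde C|=O_P(n^{-p/2})$.*

Thus one posterior, with no tuning, resolves $\theta_\bullet$ at rate $n^{-1/2}$ in linear problems and near nondegenerate ties, and at rate $r_n$ over $\mathcal S(\gamma_n)$. Theorems 1 and 2 show that no pointwise rule can do this.

## 5 Discussion

Many proposals for robust likelihood-free inference change the weight given to a parameter value, through a different density estimate, discrepancy or error model. Such changes can select a better pseudo-true value. Our results limit what they can do for uncertainty quantification. Even with Gaussian, sufficient summaries and unlimited simulation, a pointwise rule that is uniformly honest over linear and spherical problems cannot contract faster than $n^{-1/4}$ over the linear ones. To go faster, a method must use the relation between simulators at different parameter values.

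Uniformity and curvature are both essential to these conclusions. By Proposition 1, the power $\lambda_n=1/\log n$ resolves $\theta_\bullet$ at nearly the parametric rate in each fixed spherical problem, and no tempering is needed in convex models. Uniformity is the relevant requirement when the degree of misspecification, and hence the separation, is unknown.

We have not removed the polynomial margin from Theorem 2(i), nor extended Theorem 3 beyond two summaries and unimodal weights. Proposition 2 also assumes that $b$ is known throughout $\Theta$. The number of simulations needed to escape the barrier when $b$ must be estimated remains open.

## Appendix A. Proofs of main results

The proofs of Theorems 1 and 2 average over rotated and rescaled copies of a model. Let $\zeta=\rho O$, where $\rho$ is uniform on $[1,2]$, $O$ has the Haar distribution on the orthogonal group, and $\rho$, $O$ and $y\sim P_0^{(n)}$ are independent. Write $\mathbb P$ for their joint law, and set

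$$
W(z)=w_n(y,\zeta z).
$$

For a sequence $\ell=\ell_n\to0$ and $K\ge1$, let $\mathcal Z_n(K)$ be the set of pairs $(z,z')$ such that

$$
1/K\le\|z\|\le K,\qquad \ell^2/K\le\log(\|z'\|/\|z\|)\le K\ell^2,\qquad \angle(z,z')\le K\ell .
$$

Lemma 2 in Appendix B shows that $W(z')$ is much smaller than $W(z)$ for such pairs when $\epsilon_n/\ell_n\to0$. We often omit the subscript $n$. In any model,

$$
C_\pi^{-1}\le\pi(\theta\mid y)\,\frac{\int_\Theta w_n(y,b(\theta'))\,d\theta'}{w_n(y,b(\theta))}\le C_\pi . \tag{4}
$$

**Proof of Lemma 1.** Split the set defining $R(\theta_\bullet)$ according to whether $\|\theta-\theta_\bullet\|>r$. This gives

$$
R(\theta_\bullet)\le\Pi(\|\theta-\theta_\bullet\|>r\mid y)+|\Theta|\,r^p\pi(\theta_\bullet\mid y). \tag{5}
$$

For (i), given $\eta$, take $\alpha$ from the definition of honesty. Take $r=M\epsilon_n$, with $M$ so large that the first term is at most $\alpha/2$ with probability at least $1-\eta-o(1)$. Then $|\Theta|(M\epsilon_n)^p\pi(\theta_\bullet\mid y)\ge\alpha/2$ with probability at least $1-2\eta-o(1)$. For (ii), taking $r=Mr_n$ with $M$ arbitrarily large shows that $R(\theta_\bullet)\to0$ in probability. ∎

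**Proof of Theorem 1.** Define

$$
\delta=\{\epsilon_n(n\gamma)^{1/2}\}^{1/2},\qquad\omega=\delta r_n,\qquad\ell=\gamma^{1/2}\omega .
$$

All three tend to zero, since $r_n\le1$. Moreover, $\epsilon_n/\ell=\delta$ and $\gamma\omega=\delta/\sqrt n$.

*Part 1: $k$ nearby models.* Fix $k\ge2$ and distinct $t_1,\dots,t_k\in\Theta$, and let $\tau=\min_{i\ne j}\|t_i-t_j\|/4$. Put $u_0=u(0)$ and $u_j=u(\omega t_j)$, and define

$$
c_j=\gamma(u_j-2u_0),\qquad b_j(\theta)=c_j+u(\theta),\qquad\Theta_j=\{\theta:\|\theta-\omega t_j\|\le\tau\omega\}.
$$

Since $u_0$, $u_i$, $u_j$ and $u(\theta)$ are unit vectors,

$$
\begin{aligned}
\|b_j(\theta)\|^2-\|b_i(\theta)\|^2={}&\gamma\|u_j-u_i\|^2+2\gamma\{u(\theta)-u_j\}^\top(u_j-u_i)\\
&+2\gamma^2(\|u_j-u_0\|^2-\|u_i-u_0\|^2).
\end{aligned}
$$

The map $u$ is 1-Lipschitz, and $\|u_j-u_i\|/\omega\to\|t_j-t_i\|$. For $i\ne j$ and $\theta\in\Theta_j$, the first term is $\ell^2\{\|t_j-t_i\|^2+o(1)\}$. The second is at most $\ell^2\{\|t_j-t_i\|^2/2+o(1)\}$ in absolute value, and the third is $O(\gamma\ell^2)=o(\ell^2)$. The difference is therefore positive and of exact order $\ell^2$.

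Also, $\|b_i(\theta)\|\to1$ uniformly, and $\|b_j(\theta)-b_i(\theta)\|\le2\gamma\omega\le2\ell$. Hence, for some $K$ and all large $n$,

$$
(b_i(\theta),b_j(\theta))\in\mathcal Z_n(K)\qquad(\theta\in\Theta_j,\ i\ne j). \tag{6}
$$

*Part 2: at most one model performs well on its own set $\Theta_j$.* Let $\nu_j$ be the uniform distribution on $\Theta_j$, and let $I_j=\int_\Theta W(b_j(\theta))\,d\theta$. Define

$$
F_j=\{\theta\in\Theta_j:r_n^pW(b_j(\theta))\ge\delta I_j\},\qquad
E_{ij}=\{\theta\in\Theta_j:W(b_j(\theta))>\delta^{p+2}W(b_i(\theta))\}.
$$

By (6), Lemma 2(i) and Fubini's theorem, the expectation of $\nu_j(E_{ij})$ tends to zero for $i\ne j$. So, with $\mathbb P$-probability tending to one, $\nu_j(E_{ij})\le1/(2k)$ for all $i\ne j$.

On this event, suppose that $\nu_j(F_j)\ge1/k$. Since $|\Theta_j|=|\Theta|(\tau\delta r_n)^p$, for every $i\ne j$ and all large $n$,

$$
I_i\ge\int_{F_j\setminus E_{ij}}W(b_i(\theta))\,d\theta\ge\frac{|\Theta_j|}{2k}\cdot\frac{\delta I_j}{\delta^{p+2}r_n^p}=\frac{|\Theta|\tau^p}{2k\delta}\,I_j>I_j .
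$$

Thus $I_j$ is the strict minimum of $I_1,\dots,I_k$, which can hold for at most one $j$. Consequently the expectation of $k^{-1}\sum_j\nu_j(F_j)$ is at most $2/k+o(1)$.

*Part 3: choice of the problem.* By Part 2 and (4), there are deterministic $j$, $\theta_\bullet\in\Theta_j$ and $\zeta$, depending on $n$, such that in the model $\zeta b_j$,

$$
P_0^{(n)}\{r_n^p\pi(\theta_\bullet\mid y)>C_\pi\delta\}\le2/k+o(1).
$$

Take

$$
\mu=\zeta\{c_j+\gamma u(\theta_\bullet)\}=\gamma\zeta\{u_j+u(\theta_\bullet)-2u_0\}.
$$

For large $n$, the problem $(\zeta b_j,\mu)$ belongs to $\mathcal S(\gamma)$ and has pseudo-true value $\theta_\bullet$. Furthermore, $\|\mu\|\le6\gamma\omega=6\delta/\sqrt n$. By (1), replacing $P_0^{(n)}$ with $P_\mu^{(n)}$ changes the probability by $o(1)$. Therefore

$$
\limsup_n\ \inf_{\mathcal S(\gamma_n)}P^{(n)}_\mu\{r_n^p\pi(\theta_\bullet\mid y)>C_\pi\delta\}\le2/k .
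$$

The left side does not depend on $k$, so it is zero. This proves the first claim. For the second, take $\gamma_n=n^{-1/2}$, so that $r_n=1$, and apply Lemma 1(ii). ∎

**Proof of Corollary 1.** For any $s\in\mathbb R^d$ and $\theta\in\Theta$,

$$
\begin{aligned}
\|b(\theta)-\mu\|^2-\|b(\theta_\bullet)-\mu\|^2={}&\|b(\theta)-s\|^2-\|b(\theta_\bullet)-s\|^2\\
&+2(s-\mu)^\top\{b(\theta)-b(\theta_\bullet)\}.
\end{aligned}\tag{7}
$$

Together with (2), this gives

$$
\gamma\|b(\theta)-b(\theta_\bullet)\|\le2\|s-\mu\|\qquad\text{whenever }s\in\mathcal C(\theta). \tag{8}
$$

Taking $s=S_n$ shows that $\|\widehat\theta_n-\theta_\bullet\|\le C\xi/(\gamma\sqrt n)$ in linear and spherical problems, with $C$ independent of $\gamma$. The matrices $(G^\top G)^{-1}$ are uniformly bounded. The Gaussian approximation in the definition of calibration therefore implies contraction at rate $1/(\gamma\sqrt n)$, also when $\gamma$ varies with $n$. By Lemma 1(i), Assumption 1 holds with $\epsilon_n=n^{-1/2}$.

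Suppose that the rule is calibrated uniformly over $\mathcal S(\gamma^{(m)})$ for each member of a sequence $\gamma^{(m)}\to0$. Put $\gamma_n=\gamma^{(m_n)}$. Let $m_n\to\infty$ so slowly that $\gamma_n\ge n^{-1/2}$ for large $n$, and that both the Gaussian approximation and the limit $P(\theta_\bullet\in C_{1/2})\to1/2$ hold uniformly over $\mathcal S(\gamma_n)$.

The posterior then contracts at rate $r_n$ over $\mathcal S(\gamma_n)$. Since $n^{-1/2}=o\{(n\gamma_n)^{-1/2}\}$, Theorem 1 and Lemma 1(ii) give problems in $\mathcal S(\gamma_n)$ along which $P(\theta_\bullet\in C_{1/2})\to0$. This is a contradiction. ∎

**Proof of Theorem 2.** By a translation of coordinates we may take $\mu_0=0$. The points $x_j=b(\theta_j)$ are distinct and have a common positive norm. Let $\ell=o(n^{-1/4})$ be a sequence to be chosen below, and put $b_j(\theta)=b(\theta)+\ell^2x_j$. For $i\ne j$,

$$
\|b_j(\theta_j)\|^2-\|b_i(\theta_j)\|^2=\ell^2\|x_j-x_i\|^2 . \tag{9}
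$$

The closed ball centered at $\ell^2x_j$ with $x_j$ on its boundary lies in the open ball of radius $\|x_j\|$ about the origin, apart from the point $x_j$ itself. Thus $x_j$ is the unique point of $b(\Theta)$ nearest to $\ell^2x_j$. It follows that

$$
\mathcal P_j(\zeta)=(\zeta b_j,\ 2\ell^2\zeta x_j)
$$

is a problem with unique pseudo-true value $\theta_j$. By (1), its data distribution is within $o(1)$ of $P_0^{(n)}$ in total variation. Any sequence $\mathcal P_{j_n}(\zeta_n)$ with $\zeta_n\to I_d$ is a perturbation.

We use the following selection argument in both parts. Let $H_1,\dots,H_k$ be events determined by $(y,\zeta)$, and suppose that with $\mathbb P$-probability tending to one at most one of them occurs. This remains true conditionally on $\|\zeta-I_d\|\le\eta$, for each fixed $\eta>0$, because the conditioning event has positive probability. It therefore remains true for some sequence $\eta_n\to0$. Averaging over $j$ and $\zeta$ gives deterministic $j_n$ and $\zeta_n\to I_d$ such that $H_{j_n}$ has probability at most $1/k+o(1)$ in the problem $\mathcal P_{j_n}(\zeta_n)$.

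*Part (i).* Take $\ell=n^{-1/4-\kappa/2}$, so that $\epsilon_n/\ell=n^{-\kappa/2}$. Let $N_j=\{\theta\in\Theta:\|\theta-\theta_j\|\le\tau\ell^2\}$, whose volume is at least a constant multiple of $\ell^{2p}$. Since $b$ is Lipschitz, (9) shows that for a small enough fixed $\tau>0$, some $K$ and all large $n$,

$$
(b_i(\theta),b_j(\theta_j))\in\mathcal Z_n(K)\qquad(\theta\in N_j,\ i\ne j). \tag{10}
$$

Fix any $A'>0$. By Lemma 2(i) and Fubini's theorem, with probability tending to one the inequality $W(b_i(\theta))\ge n^{A'}W(b_j(\theta_j))$ holds on at least half of $N_j$, for all $i\ne j$. For $A'$ large enough this gives

$$
I_i:=\int_\Theta W(b_i(\theta))\,d\theta\ge n^{A+1}W(b_j(\theta_j))\qquad(i\ne j).
$$

Let $H_j$ be the event that $\pi(\theta_j\mid y)\ge n^{-A}$ in the model $\zeta b_j$. On $H_j$, (4) gives $W(b_j(\theta_j))\ge n^{-A}I_j/C_\pi$, and so $I_i>I_j$ for all $i\ne j$ once $n>C_\pi$. Hence at most one $H_j$ occurs, and the selection argument proves the first claim. The coverage bound follows from $R(\theta_\bullet)\le|\Theta|\pi(\theta_\bullet\mid y)$.

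*Part (ii).* Choose $\ell=o(n^{-1/4})$ with $\max(\epsilon_n,h_n)/\ell\to0$, and now let $N_j=\{\theta:\|\theta-\theta_j\|\le\tau\ell\}$. The gradient of $\|b(\theta)\|^2$ vanishes at $\theta_j$. For $\theta\in N_j$, therefore,

$$
\|b_i(\theta)\|^2-\|b_i(\theta_j)\|^2=\|b(\theta)\|^2-\|x_j\|^2+2\ell^2x_i^\top\{b(\theta)-x_j\}=O(\tau^2\ell^2+\tau\ell^3).
$$

Also $\|b_i(\theta)-b_j(\theta_j)\|=O(\ell)$. By (9), the inclusion (10) again holds for small $\tau$.

By Lemma 2(ii), with probability tending to one, $W(b_i(\theta))>W(b_j(\theta_j))$ on at least half of $N_j$, for all $i\ne j$. On this event let $j$ maximize $W(b_j(\theta_j))$. For every $i\ne j$, we then have $W(b_i(\theta))>W(b_i(\theta_i))$ on at least half of $N_j$. In the problem $\mathcal P_i(\zeta)$ this means that $V_n\ge|N_j|/2\ge h_n^p$ for large $n$. The selection argument, applied to the events $H_i=\{V_n<h_n^p\text{ in }\mathcal P_i(\zeta)\}$, completes the proof. ∎

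**Proof of Theorem 3.** In this proof and in Lemma 3, $\pi$ denotes the number. Write $w(x)=w_n(y,x)$, and for $x\in B$ define the event

$$
\mathcal T_x=\{\alpha w(x_0)\le w(x)\le w(x_0)/\alpha\}.
$$

We bound

$$
J=\int_{\|\mu\|\le5}\int_BP^{(n)}_\mu(\mathcal T_x\cap\mathcal G)\,dx\,d\mu
$$

from below and from above.

*Part 1: lower bound.* Fix $x\in B$ and a vector $v$ orthogonal to $x_0-x$ with $\|v\|\le r_0$. On the segment from $x+v$ to $x_0+v$, consider the sets

$$
\big\{\mu:P_\mu^{(n)}\{w(x)\ge\alpha w(x_0)\}\ge0.8\big\},\qquad\big\{\mu:P_\mu^{(n)}\{w(x_0)\ge\alpha w(x)\}\ge0.8\big\}.
$$

They are closed by (1). By Assumption 4 they cover the segment, and each contains an endpoint. They therefore have a common point, at which $P^{(n)}_\mu(\mathcal T_x)\ge0.6$.

By (1), every $\mu$ within distance $n^{-1/2}/2$ of this point satisfies

$$
P^{(n)}_\mu(\mathcal T_x\cap\mathcal G)\ge0.6-0.25-0.1=1/4,
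$$

and every such $\mu$ has norm at most 5. Letting $v$ vary shows that this inequality holds on a set of area at least $2r_0n^{-1/2}$. Integrating over $x$ gives $J\ge\pi r_0n^{-1/2}/2$.

*Part 2: upper bound.* Fix $y\in\mathcal G$. By Assumption 3(i), the sets

$$
A_0=\{x\in B:w(x)>w(x_0)/\alpha\},\qquad A_1=\{x\in B:w(x)\ge\alpha w(x_0)\}
$$

are convex. The event $\mathcal T_x$ occurs exactly when $x\in A_1\setminus A_0$.

Suppose that $A_1\setminus A_0$ contains a segment of length $L>0$. On the line through this segment, the set $\{w>w(x_0)/\alpha\}$ is an interval disjoint from the segment, and so it lies to one side. Extend the segment on the other side to length 2. The result is one of the models in Assumption 3(ii).

In this model the weight is at most $w(x_0)/\alpha$, and its integral is at least $L\alpha w(x_0)$. Every interval of length $\epsilon$ thus has posterior probability at most $\epsilon/(L\alpha^2)$. Hence $L\le2\epsilon/\alpha^2$.

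By Lemma 3, $|A_1\setminus A_0|\le4\pi\epsilon^2/\alpha^4$. Fubini's theorem then gives $J\le100\pi^2\epsilon^2/\alpha^4$. Comparing the two bounds yields $\epsilon^2\ge\alpha^4r_0n^{-1/2}/(200\pi)$, and $200\pi<26^2$. ∎

**Proof of Proposition 1.** Write $v=\|b(\theta)-b(\theta_\bullet)\|$. By (7) with $s=S_n$, and by (2),

$$
\log\frac{w_n(y,b(\theta))}{w_n(y,b(\theta_\bullet))}\le-\tfrac12n\lambda\gamma v^2+\sqrt n\,\lambda\xi v .
$$

This holds with $\gamma=0$ in every problem. Taking $\lambda=n^{-1/2}$ gives the inequality in (ii), and the rest of (ii) follows from (4) and the definition of $q_{1-\alpha}$.

If $\gamma\ge\lambda$, then $\sqrt n\lambda\xi v\le n\lambda\gamma v^2/4+\xi^2$. By (4),

$$
1/\pi(\theta_\bullet\mid y)\le C_\pi e^{\xi^2}\int_{\mathbb R^p}\exp\{-n\lambda\gamma\|t\|^2/(4K^2)\}\,dt=O_P\{(n\lambda\gamma)^{-p/2}\},
$$

which proves (i). ∎

**Proof of Proposition 2.** Since $\mu\in\mathcal C(\theta_\bullet)$, we have $D_n(\theta_\bullet)\le\xi$. This proves (i), and gives

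$$
1/\widetilde\pi(\theta_\bullet\mid y)\le C_\pi e^{\xi^2/2}\int_\Theta e^{-D_n(\theta)^2/2}\,d\theta .
$$

For (ii), inequality (8) implies $D_n(\theta)\ge\gamma_n\sqrt n\|\theta-\theta_\bullet\|/(2K)-\xi$. The integral is therefore $O_P\{(\gamma_n\sqrt n)^{-p}\}$.

For (iii), let $\Delta(\theta)$ be the distance from $\theta$ to the set of minimizers. By compactness and the Hessian condition, $\|b(\theta)-\mu_0\|^2$ exceeds its minimum by at least $c\Delta(\theta)^2$ for some $c>0$. Apply (7) with $\mu=\mu_0$, and with the minimizer nearest to $\theta$ in place of $\theta_\bullet$. Since $b$ is Lipschitz, this gives $\|s-\mu_0\|\ge c'\Delta(\theta)$ for all $s\in\mathcal C(\theta)$, with $c'>0$.

The corresponding sets in the model $T_n\circ b$ are $T_n\mathcal C(\theta)$. Along a perturbation, therefore, $D_n(\theta)\ge c'\sqrt n\Delta(\theta)/2-\xi-1$ for large $n$. Both the integral and $|\widetilde C|$ are then $O_P(n^{-p/2})$. ∎

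## Appendix B. Key lemmas

We use the notation introduced at the start of Appendix A.

**Lemma 2.** *Let $\ell=\ell_n\to0$ and $\delta=\epsilon_n/\ell\to0$, and fix $K\ge1$.*

*(i) Under Assumption 1, for every $A>0$,*

$$
\sup_{(z,z')\in\mathcal Z_n(K)}\mathbb P\{W(z')>\delta^AW(z)\}\to0 .
$$

*(ii) Under Assumption 2,*

$$
\sup_{(z,z')\in\mathcal Z_n(K)}\mathbb P\{W(z')\ge W(z)\}\to0 .
$$

**Proof.** Put $\beta=\delta^{1/2}$ in case (i) and $\beta=1$ in case (ii). We join $z$ to $z'$ by a bounded number of tangent steps, and show that each step multiplies the weight by less than $\beta$ with probability tending to one.

*Part 1: most tangent steps.* Let $e_1,\dots,e_d$ be the standard basis, and define

$$
\phi_n(r,t)=\mathbb P\big\{w_n(y,O(re_1+te_2))\ge\beta\,w_n(y,rOe_1)\big\}.
$$

We claim that, for all constants $0<c<C$,

$$
\sup_{0<r\le C}\ \frac1\ell\int_{c\ell}^{C\ell}\phi_n(r,t)\,dt\to0. \tag{11}
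$$

Given $r$ and $O$, consider the linear problem with $\mu=0$ and $b(\theta)=O(re_1+\sum_{i=1}^p\theta_ie_{i+1})$. Let

$$
X=\big|\{\theta:\|\theta\|\le C\ell,\ w_n(y,b(\theta))\ge\beta\,w_n(y,b(0))\}\big|.
$$

In case (i), Markov's inequality and (4) give

$$
X\le\frac{C_\pi}{\beta\,\pi(0\mid y)}=O_P(\delta^{p-1/2}\ell^p).
$$

In case (ii), $X\le V_n=O_P(\delta^p\ell^p)$. In both cases $X/\ell^p$ is bounded and tends to zero in probability, uniformly in $r$ and $O$. Hence $\mathbb E X=o(\ell^p)$ uniformly in $r$.

By invariance of the Haar distribution,

$$
\mathbb EX=\int_{\|\theta\|\le C\ell}\phi_n(r,\|\theta\|)\,d\theta=p|\Theta|\int_0^{C\ell}\phi_n(r,t)\,t^{p-1}dt,
$$

and (11) follows.

*Part 2: a random tangent step.* Let $(x,x')$ be a random pair, independent of $(\zeta,y)$, with $x'-x$ orthogonal to $x$ and $1/C\le\|x\|\le C$. Suppose that the angle $\psi=\angle(x,x')$ lies in $[c\ell,C\ell]$ and has a density bounded by $C/\ell$. We allow $x$ and $\psi$ to be dependent.

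Put $r=\rho\|x\|$. By Haar invariance,

$$
\mathbb P\{W(x')\ge\beta W(x)\}=\mathbb E\,\phi_n(r,r\tan\psi).
$$

Given $(x,x')$, the variable $r$ has a density bounded by $C$ and supported in $[1/C,2C]$. So $(r,\psi)$ has a joint density bounded by $C^2/\ell$, and

$$
\mathbb P\{W(x')\ge\beta W(x)\}\le\frac{C^2}{\ell}\int_{1/C}^{2C}\int_{c\ell}^{C\ell}\phi_n(r,r\tan\psi)\,d\psi\,dr\to0. \tag{12}
$$

The limit follows from (11), with other constants, after substituting $t=r\tan\psi$. The bound depends on the law of $(x,x')$ only through $c$ and $C$.

*Part 3: a random path from $z$ to $z'$.* Take a two-dimensional subspace containing $z$ and $z'$, and identify it isometrically with $\mathbb C$ so that

$$
z'/z=\exp(\ell^2h+i\ell t),\qquad 1/K\le h\le K,\quad0\le t\le K .
$$

Let $\Lambda(\psi)=-\log\cos\psi$. Multiplication by

$$
1+i\tan\psi=\exp\{\Lambda(\psi)+i\psi\}
$$

is a tangent step with angle $|\psi|$.

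Fix an integer $k\ge3K^3$, with $k\ge A$ in case (i). Put $s=\ell t/(4k)$ and

$$
g(a)=k\{\Lambda(s+a)+\Lambda(s-a)\}\qquad(0\le a\le K\ell).
$$

A *block with parameter $a$* consists of $k$ steps with signed angle $s+a$ and $k$ steps with signed angle $s-a$. It multiplies its starting point by $\exp\{g(a)+i\ell t/2\}$.

For large $n$ all these angles lie in $[-\pi/4,\pi/4]$, where $1\le\Lambda''\le2$. Therefore

$$
k(s^2+a^2)\le g(a)\le2k(s^2+a^2),\qquad2ka\le g'(a)\le4ka .
$$

In particular, $g(2s)\le10ks^2<\ell^2/(3K)$ and $g(K\ell)\ge K\ell^2$.

Let $U$ be uniform on $[1/3,2/3]$ and independent of $(\zeta,y)$. By the preceding bounds there are unique $a_1,a_2\in(2s,K\ell)$ such that

$$
g(a_1)=U\ell^2h,\qquad g(a_2)=(1-U)\ell^2h .
$$

Starting from $z$, apply a block with parameter $a_1$ and then a block with parameter $a_2$. This path has $4k$ steps, ends exactly at $z'$, and has all its vertices at norms between $\|z\|$ and $\|z'\|$.

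It remains to check the conditions of Part 2. Since $s\le a_j/2$, we have

$$
\ell^2/(3K)\le g(a_j)\le5ka_j^2/2,
$$

so that $a_j\ge\ell/(8kK)^{1/2}$. The angles $a_j\pm s$ lie between $a_j/2$ and $3a_j/2$, and hence between fixed positive multiples of $\ell$. The density of $a_j$, and so that of $a_j\pm s$, is at most

$$
\frac{3\sup_a g'(a)}{\ell^2h}\le\frac{12kK^2}{\ell}.
$$

Thus (12) applies to every step, with constants depending only on $k$ and $K$. A union bound over the $4k$ steps gives

$$
\mathbb P\{W(z')<\beta^{4k}W(z)\}\to1
$$

uniformly over $\mathcal Z_n(K)$. In case (i), $\beta^{4k}=\delta^{2k}\le\delta^A$, and in case (ii), $\beta^{4k}=1$. ∎

The last lemma is a form of Mamikon's sweeping-tangent theorem (Apostol and Mnatsakanian, 2012). We give a proof that needs no smoothness.

**Lemma 3.** *Let $A_0\subset A_1$ be bounded convex subsets of $\mathbb R^2$. If every segment in $A_1\setminus A_0$ has length at most $L$, then $|A_1\setminus A_0|\le\pi L^2$.*

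**Proof.** We may assume that $A_1$ has nonempty interior. If $A_0$ is empty, then $A_1$ has diameter at most $L$ and the claim holds. Otherwise, choose a compact convex polygon $Q\subset A_1$ with nonempty interior, and a compact convex polygon $Q_0$ whose interior contains $A_0$. These can be chosen so that $|Q\setminus Q_0|$ is arbitrarily close to $|A_1\setminus A_0|$. It therefore suffices to bound $|Q\setminus P|$, where $P=Q\cap Q_0$.

If $P$ has empty interior, the interior of $Q$ does not meet $A_0$. Then $Q$ has diameter at most $L$, and the bound holds.

Otherwise, let $v_1,\dots,v_N$ be the vertices of $P$ in cyclic order. Let $\Gamma_i$ be the open wedge with apex $v_i$ spanned by the directions $v_i-v_{i-1}$ and $v_{i+1}-v_i$. Up to a null set, these wedges partition the complement of $P$. Their angles $\varphi_i$ are the exterior angles of $P$, and sum to $2\pi$.

If $x\in Q\cap\Gamma_i$, the half-open segment $(v_i,x]$ lies in $Q\setminus P\subset A_1\setminus A_0$. Hence $\|x-v_i\|\le L$, and so $|Q\cap\Gamma_i|\le\varphi_iL^2/2$. Summing over $i$ gives the result. ∎
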